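# Feedforward Hebbian Learning with Symmetric Lateral Connections: Superexponential Transients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Troyer constructed a Lyapunov function for Hebbian learning in networks with fixed symmetric lateral weights. We ask how much can happen before such learning settles. With \(N\) output cells and \(n\) input patterns, the signs of the activations divide weight space into at most \(2^{Nn}\) regions. For every input dimension \(d\), and for \(N,n\) above absolute constants, we construct a network whose orbits visit \(2^{\Omega(N\min(n,Nd))}\) regions. This holds on an open set of initial weights and at every sufficiently high gain. In particular, \(N\) adjustable synapses can pass through \(2^{\Omega(N^2)}\) regions. The exponent is optimal up to a constant factor at infinite gain, for negative definite lateral weights and \(n\le d2^N\). With one more input line and twice as many patterns, the examples also satisfy the hypothesis of the saturation theorem. Uniform inhibition, in contrast, admits only \(2^{O(N\log N)}\) regions when \(d\) is fixed and \(n=O(N)\). The examples use widely separated scales, and some outputs are unsaturated during the transient.

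**Keywords**—Hebbian learning, Lyapunov functions, Transient length, Lower bounds, Lateral connections, High gain sigmoid, Competitive learning.

## 1. INTRODUCTION

In many models of unsupervised learning, a layer of Hebbian synapses feeds a layer of cells that interact through fixed lateral weights. Troyer (1996) showed that the averaged learning equations have a Lyapunov function when the lateral weights are symmetric and each input produces a unique, globally stable response. He then described high gain learning as a passage through regions, one for each corner of the output space hypercube. His theorems concern the end of this passage and say nothing about its length.

With \(N\) cells and \(n\) patterns there are \(2^{Nn}\) corners. One might expect a much smaller bound when the number \(d\) of input lines is small, because only \(Nd\) weights change. The familiar slow examples for symmetric networks and for clustering are exponential in the number of state variables (Goles & Martínez, 1989; Šíma & Orponen, 2003; Vattani, 2011). For \(k\)-means with \(N\) centers, counting partitions gives the ceiling \(n^{O(Nd)}\) (Inaba, Katoh, & Imai, 1994).

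This paper shows that general symmetric lateral weights break that ceiling. A network with one adjustable synapse per cell, trained on \(O(N)\) scalar inputs, can visit \(2^{\Omega(N^2)}\) regions. One of its weights reverses direction \(2^{\Omega(N^2)}\) times while the Lyapunov function decreases. The reason is that a single lateral circuit can give a synapse exponentially many resting values, and different patterns can lend that circuit to different synapses. These are worst-case results: we choose the lateral weights, the patterns and a small open set of initial weights, and take the gain sufficiently high.

Section 3 describes the circuit and Section 4 states the lower bound. Section 5 relates it to earlier work. Section 6 shows that it survives the hypothesis of the saturation theorem, and Section 7 shows that its exponent is optimal at infinite gain for \(n\le d2^N\). Section 8 compares it with soft competitive learning. The theorems are proved in the Appendix.

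## 2. MODEL AND NOTATION

The lateral matrix \(T\) is \(N\times N\), symmetric and negative semidefinite. The feedforward matrix \(W\) is \(N\times d\). Pattern \(x^\alpha\in\mathbb R^d\) is presented with probability \(p^\alpha\).

Fix any continuously differentiable \(g\) with \(g'>0\), \(g(-\infty)=0\), \(g(0)=1/2\) and \(g(\infty)=1\). At gain \(\kappa\), an afferent input \(a\) drives the activation dynamics

\[
\dot y=-y+Tg(\kappa y)+a. \tag{1}
\]

The energy of Hopfield (1984) is strictly convex in \(z=g(\kappa y)\). Hence (1) has a unique equilibrium, which is globally asymptotically stable. Write \(F_\kappa(a)\) for its output. The learning dynamics is

\[
\dot W=-W+\sum_\alpha p^\alpha z^\alpha(x^\alpha)^{\mathsf T},
\qquad z^\alpha=F_\kappa(Wx^\alpha). \tag{2}
\]

Troyer's Lyapunov theorem applies to every such network.

When \(T\) is negative definite we also allow infinite gain:

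\[
F_\infty(a)=\operatorname*{argmax}_{z\in[0,1]^N}\left(a\cdot z+\tfrac12z\cdot Tz\right). \tag{3}
\]

This map is Lipschitz, and it is the locally uniform limit of \(F_\kappa\) (Appendix A1).

For a corner \(c\in\{0,1\}^{N\times n}\), the *region* \(R(c)\) consists of the weights for which \(z_i^\alpha>1/2\) when \(c_i^\alpha=1\) and \(z_i^\alpha<1/2\) when \(c_i^\alpha=0\). At finite gain these are Troyer's regions, the preimages of the orthants of activation space.

The substitution \((x,p,W)\mapsto(Cx,p/C^2,W/C)\) preserves (2) and all outputs. We may therefore use arbitrary positive \(p^\alpha\) in a construction and normalize at the end.

Finally, \(\Theta\) denotes the Heaviside function with the set value \(\Theta(0)=[0,1]\).

## 3. AN EXAMPLE: A LATERAL STAIRCASE

Equation (3) says that the lateral network solves an optimization problem. Strong lateral weights can impose linear constraints on the outputs, as in the linear programming circuit of Tank and Hopfield (1986). We will impose the following constraints.

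Take \(2m\) nonnegative variables \(q_j^\pm\). Put \(\delta_j=q_j^+-q_j^-\) and \(\delta_0=0\), and let \(\Pi\) be the polytope

\[
q_j^++q_j^-=2^{j-1}+\delta_{j-1},\qquad j=1,\dots,m. \tag{4}
\]

By induction \(|\delta_j|\le2^j-1\), so every right side is at least 1. A vertex has at most \(m\) nonzero coordinates, and hence exactly one in each pair. The vertices therefore correspond to the \(2^m\) sign vectors of \((\delta_1,\dots,\delta_m)\).

At a vertex, \(|\delta_j|=2^{j-1}+\delta_{j-1}\). Set \(P=2^m-1\). A second induction shows that

\[
h(q)=(\delta_m+P)/2
\]

takes each of the values \(0,1,\dots,P\) at exactly one vertex. Squaring the vertex relation and summing gives

\[
\delta_m^2=\sum_{j=1}^m\left(2^j\delta_{j-1}+4^{j-1}\right).
\]

Thus there is an *affine* function \(\Psi(q)\) that equals \(h(q)^2\) at every vertex.

Now let \(a\) and \(\theta\) be scalars, and maximize

\[
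(a-\theta+4)\,h(q)-4\Psi(q) \tag{5}
\]

over \(\Pi\). Passing from the vertex \(h=i\) to the vertex \(h=i+1\) changes (5) by \(a-\theta-8i\). The values of \(h\) at the maximizers are therefore exactly

\[
\sum_{i=0}^{P-1}\Theta(a-\theta-8i). \tag{6}
\]

Away from the thresholds the maximizer is a single vertex, and the signs of its \(\delta_j\) determine \(h\). So \(2m\) variables do the work of \(2^m-1\) equally spaced threshold units.

## 4. A LOWER BOUND

**Theorem 1.** *Let \(m,K,d\ge1\) and \(2\le k\le K\max(1,d-1)\) be integers. There is a network with \(d\) inputs, \(4k-1\) patterns, at most \(3m+33K+13\) output cells and a symmetric negative definite \(T\) with the following property. For some nonempty open set of initial weights and some finite \(\kappa_0\), every orbit of (2) that starts in this set, at any gain \(\kappa_0\le\kappa\le\infty\), satisfies:*

*(i) it visits at least \(2^{mk}\) distinct regions;*

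*(ii) one fixed weight lies alternately below and above a fixed interval at \(2^{m(k-1)}\) successive times, spaced more than one time unit apart.*

With \(d=1\) and \(m,K,k\) proportional to \(N\), both counts are \(2^{\Omega(N^2)}\). Part (ii) does not depend on how regions are defined.

The proof starts from a counter with \(k\) coordinates, each having \(M+1\) resting positions. A coordinate can advance only when the next coordinate has swept to the end of its range. Each advance reverses the direction of that next coordinate, so the last coordinate makes at least \(M^k\) moves. The counter consists of switches of Hebbian type: each one pushes the state along the normal to its own threshold hyperplane.

Built directly, this counter would need about \(2M\) patterns per coordinate. However, the switches of each coordinate fall into at most four families of parallel, equally spaced hyperplanes. By (6), a whole family can be replaced by one pattern presented to the staircase circuit. This permits \(M=2(2^m-1)\).

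The \(k\) coordinates are stored in the weights of \(K\) cells. A further \(O(K)\) cells recognize the type of the current pattern and connect the appropriate storage cells to the circuit. All of these cells obey the same learning rule, and the last step of the proof shows that their plasticity does not disturb the count.

## 5. RELATION TO ADDITIVE NETWORKS AND OTHER CONSTRUCTIONS

The closest earlier result is that of Šíma and Orponen (2003), who simulate a binary counter in a continuous-time symmetric additive network. Goles and Martínez (1989) give discrete-time examples, and Vattani (2011) gives one for planar \(k\)-means. Each gains a constant factor in length per state variable. In Theorem 1 the factor per stored weight is \(2^m\), which can be exponential in the number of cells.

Troyer rewrote (2) as a generalized additive network in the \(Nn\) afferent inputs. This does not allow a counter with \(Nn\) additive units to be imported. The afferent inputs lie in a space of dimension at most \(Nd\), all cells share the same input correlations, and all patterns share the same \(T\).

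Several ingredients have precedents. The polytope \(\Pi\) is a deformed cube in the sense of Klee and Minty (1972). Cubes with exponentially large shadows are known from parametric programming (Murty, 1980; Amenta & Ziegler, 1999). Repeated folding was used to approximate circles and parabolas by Ben-Tal and Nemirovski (2001) and Yarotsky (2017).

Chains of variables with decreasing energy scales produce long paths in local search (Kaznatcheev, Cohen, & Jeavons, 2020). Reading the transitions of a switching system from its focal points, which Troyer calls ghost attractors, goes back to Glass and Pasternack (1978).

Sharing one bit-extraction circuit among many weights is also the idea behind lower bounds on the VC dimension of deep networks (Bartlett, Harvey, Liaw, & Mehrabian, 2019). Those bounds count the responses available as the weights range freely. Here the responses must all occur along one learning trajectory.

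## 6. SATURATION

Troyer's saturation theorem implies that stable equilibria have nearly binary outputs at high gain, provided that

\[
p^\alpha\|x^\alpha\|^2>|T_{ii}|\qquad\text{for all }i,\alpha. \tag{7}
\]

One might hope that this condition also excludes very long transients. It does not.

**Theorem 2.** *The conclusions of Theorem 1 hold for a network that satisfies (7), has the same cells and lateral weights, and has \(d+1\) inputs and \(8k-2\) patterns.*

Condition (7) makes unsaturated equilibria unstable, but it does not keep an orbit away from unsaturated states. In our examples, the outputs whose changes are counted stay close to \(1/2\) throughout the count.

## 7. THE OPTIMAL EXPONENT

Let \(\Gamma(N,n,d)\) be the largest number of regions visited by one orbit at infinite gain. The maximum is over networks with \(d\) inputs, at most \(N\) cells, at most \(n\) patterns and a symmetric negative definite \(T\).

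**Theorem 3.** *There are absolute constants \(c_1,c_2>0\) such that, for \(d\ge1\), \(N\ge184\) and \(8\le n\le d2^N\),*

\[
c_1N\min(n,Nd)\ \le\ \log_2\Gamma(N,n,d)\ \le\ c_2N\min(n,Nd).
\]

*The lower bound holds for every \(n\ge8\).*

Thus, for \(n\le Nd\), the trivial bound \(2^{Nn}\) is correct up to a constant factor in the exponent. Since that bound holds at every gain, this conclusion also applies at high finite gain.

## 8. SOFT COMPETITIVE LEARNING: A COMPARISON

The network of Amari and Takeuchi (1978) has uniform inhibition, \(T_{ij}=-\lambda\), so its lateral matrix has rank one. Low rank limits the number of regions at every finite gain.

**Theorem 4.** *Let \(T=-\Delta+T'\) be symmetric and negative semidefinite, where \(\Delta\) is nonnegative and diagonal and \(T'\) has rank at most \(\nu\), with \(\nu\ge1\). At any finite gain, at most \((eN)^{Nd+\nu n}\) regions are nonempty.*

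Fix \(d\) and take \(n=N\). Soft competitive learning then has only \(2^{O(N\log N)}\) regions, whereas general symmetric lateral weights allow one orbit to visit \(2^{\Omega(N^2)}\). Any example of the latter kind needs \(\nu=\Omega(N/\log N)\).

## 9. DISCUSSION

Symmetric lateral weights give learning a Lyapunov function, but they do not make its course short. In the range of Theorem 3, the number of regions on the worst orbit has the same order of exponent as the largest possible number of nonempty regions. Bounds on this count cannot be merely exponential in the number of adjustable synapses, even with \(O(N)\) patterns.

The examples need lateral weights of very different magnitudes, and patterns of very different lengths and probabilities. The open set of initial weights and the amplitude of the oscillations are independent of the gain, but they are very small. We make no claim about typical data. Two questions remain open here: whether comparable transients are possible with lateral weights of similar magnitude, and how many regions can be visited at moments when *all* outputs are nearly binary.

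## NOMENCLATURE

- \(N,n,d\): numbers of output cells, patterns and inputs
- \(T,W\): lateral and feedforward weights
- \(F_\kappa\): equilibrium response at gain \(\kappa\)
- \(R(c)\): region belonging to corner \(c\)
- \(\Pi,h,\delta_j\): staircase polytope, its output and its signed variables
- \(P\): number of staircase thresholds, \(2^m-1\)
- \(k,M\): number of counter levels, and of notches per level
- \(U,\sigma_l\): position of the counter, and scale of level \(l\)
- \(G(I)\): ghost attractor of counter state \(I\)
- \(K,J\): numbers of storage cells and of roles
- \(v,V\): rescaled outputs and weights of the storage cells

## APPENDIX

### A1. The High Gain Limit

We repeatedly use a standard fact: the maximizer of a strictly concave quadratic over a closed convex set is a Lipschitz function of the linear term.

**Lemma 1.** *If \(T\) is negative definite, then \(F_\kappa\to F_\infty\) uniformly on bounded sets.*

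**Proof.** Let \(z=F_\kappa(a)\), \(z'=F_\infty(a)\), \(y=a+Tz\) and \(y'=a+Tz'\). Optimality in (3) gives \(y'\cdot(z-z')\le0\). Hence

\[
-(z-z')\cdot T(z-z')\le y\cdot(z'-z)\le\sum_{i:\,y_i\ne0}|y_i|\,\bigl|\Theta(y_i)-g(\kappa y_i)\bigr|.
\]

The right side tends to zero uniformly for bounded \(y\), and \(y\) is bounded when \(a\) is. ∎

By Gronwall's inequality, finitely many strict inequalities on weights and outputs, imposed at fixed times along an infinite gain orbit, persist for all nearby initial weights and all sufficiently large gains. It is therefore enough to construct one orbit at infinite gain.

### A2. The Counter

Fix \(M,k\ge2\) and an orthonormal basis \(f_1,\dots,f_k\) of \(\mathbb R^k\). Put \(\gamma=1/10\) and

\[
D_l=2-\gamma\ \ (l<k),\qquad D_k=2+\gamma,\qquad E_l=2M+D_l-1,
\]

\[
\sigma_1=1,\qquad \sigma_{l+1}=\sigma_l\sqrt{\frac{\gamma}{2D_{l+1}E_{l+1}}}.
\]

For \(1\le j\le M\), put \(\theta_j=4j-2-2M\) and \(s_j=(-1)^{j-1}\).

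Each *level* \(l\) has *notches* \(j=1,\dots,M\). The notches carry the following *switches*, each with a size \(w\) and a vector \(\xi\).

| Level | Switch | \(w\) | \(\xi\) |
|---|---|---|---|
| \(l<k\) | trigger | 1 | \(\sigma_lf_l+2s_jD_{l+1}\sigma_{l+1}f_{l+1}\) |
| \(l<k\) | reverser | 3 | \(3\sigma_lf_l-4s_jD_{l+1}\sigma_{l+1}f_{l+1}\) |
| \(k\) | plain | 4 | \(4\sigma_kf_k\) |

The *field* of a switch at \(U\in\mathbb R^k\) is \(\xi\cdot U/(w\sigma_l^2)-\theta_j\). With \(G_0=\sum_l(D_l-2M)\sigma_lf_l\), the counter is

\[
\dot U\in-U+G_0+\sum_{\text{switches}}\Theta(\text{field})\,\xi,
\qquad U(0)=-2M\sum_l\sigma_lf_l. \tag{A1}
\]

A *state* is a set \(I\) of switches that are on. Its ghost attractor is \(G(I)=G_0+\sum_I\xi\). A switch is *unstable* if it is off and has positive field at \(G(I)\), or is on and has negative field there.

Let \(H_l\) be the total size of the switches that are on in level \(l\). Put \(S_0=1\) and, for \(1\le l<k\),

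\[
S_l=1+2\sum_{\text{triggers on}}s_j-4\sum_{\text{reversers on}}s_j,
\]

where the sums run over level \(l\). Then

\[
G(I)\cdot f_l=\sigma_l(H_l-2M+D_lS_{l-1}).
\]

Define

\[
Y_{lj}=H_l-4j+2+D_lS_{l-1},\qquad
\rho_l=\frac{H_{l+1}-2M+D_{l+1}S_l}{E_{l+1}}.
\]

The fields at \(G(I)\) of a trigger, a reverser and a plain switch are, respectively,

\[
Y_{lj}+\gamma s_j\rho_l,\qquad Y_{lj}-\tfrac23\gamma s_j\rho_l,\qquad Y_{kj}. \tag{A2}
\]

We describe states with the following terms.

- Level \(l\) *rests at* \(i\) if exactly the switches of notches \(1,\dots,i\) are on.
- Its *heading* is the sign of \(S_{l-1}\).
- It is *finished* if it rests at \(M\) with positive heading, or at 0 with negative heading.
- If it rests at \(i\) and is unfinished, its *next notch* is \(i+1\) for positive heading and \(i\) for negative heading.
- A level \(l<k\) is *armed* if it differs from such a rest position only in the trigger of the next notch.

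Resting at \(i\) gives \(S_l=(-1)^i\). Being armed from \(i\), in either direction, gives \(S_l=3(-1)^i\).

A state is *legal* if every level rests or is armed, and level \(l+1\) is finished whenever level \(l\) is armed.

**Lemma 2.** *In a legal state no field at \(G(I)\) vanishes. The unstable switches are exactly:*

*(a) the next trigger of a resting, unfinished level \(l<k\), if level \(l+1\) is finished;*

*(b) the reverser of the notch at which a level is armed;*

*(c) the next plain switch, if level \(k\) is unfinished.*

*Flipping an unstable switch gives a legal state. Distinct unstable switches have orthogonal vectors.*

**Proof.** Since \(|S_l|\le3\), we have \(|\rho_l|<3\). The terms involving \(\rho_l\) in (A2) are thus less than \(0.3\) in absolute value.

Suppose level \(l<k\) rests. The quantity \(S_l(H_{l+1}-2M)\) equals \(2M\) if level \(l+1\) is finished, and otherwise lies in \([-2M,2M-3]\). Hence

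\[
S_l\rho_l>1\ \text{ if level }l+1\text{ is finished},\qquad
|S_l\rho_l|<1\ \text{ otherwise}. \tag{A3}
\]

Consider a level \(l\) with positive heading. If it is finished, all its switches are on and all \(Y_{lj}>3\), so none is unstable. If it is unfinished, legality gives \(S_{l-1}=1\).

Suppose it rests at \(i<M\). Then \(Y_{lj}>3\) for \(j\le i\) and \(Y_{lj}<-3\) for \(j\ge i+2\), so only notch \(j=i+1\) can be unstable. There \(Y_{lj}=D_l-2\). For \(l=k\) this equals \(\gamma\), which gives (c). For \(l<k\) we have \(s_j=S_l\), so the trigger and reverser fields are

\[
\gamma(S_l\rho_l-1),\qquad-\gamma\left(1+\tfrac23S_l\rho_l\right). \tag{A4}
\]

By (A3), the first is nonzero and is positive exactly in case (a). The second is always negative.

Arming the level increases every \(Y_{lj}\) by 1. At the armed notch \(Y_{lj}=1-\gamma\), so both fields are positive. The signs at the other notches are unchanged. This gives (b).

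For negative heading the signs reverse. A finished level has all \(Y_{lj}<-3\). A level resting at \(i>0\) has \(Y_{li}=2-D_l\) and, if \(l<k\), \(s_i=-S_l\). Its fields at notch \(i\) are the negatives of (A4), or \(-\gamma\) if \(l=k\). After arming, \(Y_{li}=\gamma-1\). At all other notches \(|Y_{lj}|>2\), with the stable sign.

A level with an unstable switch is unfinished, so the preceding level is not armed. Flip (a) preserves the heading of level \(l+1\), which remains finished. Flip (b) brings level \(l\) to rest and reverses the heading of the resting level \(l+1\). Flip (c) moves level \(k\) to its next rest position. Each flip therefore preserves legality.

Finally, each level has at most one unstable switch. If level \(l<k\) has one, level \(l+1\) is finished and has none. Vectors belonging to nonadjacent levels are orthogonal. ∎

**Lemma 3.** *The inclusion (A1) has a unique solution. It spends open time intervals, on which no field vanishes, in at least \(M^k\) distinct legal states. There are also \(M^{k-1}\) times, spaced more than one unit apart, at which \(U\cdot f_k\) is alternately at most \(-2\sigma_k\) and at least \(2\sigma_k\).*

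**Proof.** All fields at \(U(0)\) are negative, and the empty state is legal. While the signs of the fields describe a legal state \(I\), each field relaxes exponentially to its value at \(G(I)\). Only unstable switches can reach zero, and some switch does so in finite time if any is unstable.

Consider the switches that reach zero first. For a short time afterward, \(\dot U+U\) lies in the convex hull of the points \(G(I')\), where \(I'\) results from flipping any subset of them. Fix one of these switches. By orthogonality, flipping the others does not change its field at the ghost attractor. Flipping it moves that field further in the direction of crossing, by \(\|\xi\|^2/(w\sigma_l^2)\). Every solution therefore crosses all these hyperplanes transversally and enters the state in which all of them have flipped. This state is legal, since the flips can be performed one at a time.

Call a passage between adjacent rest positions a *move*. In any sequence of flips of unstable switches from a legal state, level 1 makes at most \(M\) moves. Level \(l+1\) makes at most \(M\) moves while its heading is constant, and its heading changes only at moves of level \(l\). Every such sequence is therefore finite. In particular no state can recur, since a recurrence could be repeated indefinitely. This also proves existence and uniqueness for all time.

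If some level is unfinished, the unfinished level of largest index has an unstable switch. The process therefore ends with all levels finished, and level 1 makes exactly \(M\) moves. Level \(l+1\) makes a full sweep of \(M\) moves at the start. It makes another after each move of level \(l\), since it must finish before level \(l\) can be armed again or the process can end. So level \(k\) makes at least \(M^{k-1}\) sweeps, in alternating directions. Its \(M^k\) or more moves occur at distinct times and lead to distinct states.

At the first flip of a sweep, \(U\cdot f_k/\sigma_k\) equals \(\theta_1\le-2\) or \(\theta_M\ge2\), according to the direction. Before the second flip it must travel a distance 4 toward a target at distance \(4+\gamma\). This takes time \(\log41>1\). ∎

### A3. Sharing the Staircase

Set \(M=2P\), so that \(M\ge2^m\). The switches with a given level, kind and parity of \(j\) form a *bundle*. There are \(4k-2\) bundles. The \(P\) switches of a bundle share a vector

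\[
\xi=w\sigma_l(f_l+\varepsilon f_{l+1}),
\]

where the second term is absent for \(l=k\). Their thresholds are \(\theta+8i\) for \(0\le i<P\), with \(\theta\in\{\theta_1,\theta_2\}\).

*Placing the counter.* Identify \(f_1,\dots,f_k\) with distinct matrix units in \(\mathbb R^{K\times d}\). If \(d=1\), go down the single column. If \(d\ge2\), use columns \(2,\dots,d\) and traverse successive rows in alternating directions. Consecutive units then share a row or a column, and we speak of a *row link* or a *column link*.

Every bundle vector now has rank one, \(\xi=w\sigma_l\varphi\hat x^{\mathsf T}\). Explicitly, if \(f_l=e_ie_j^{\mathsf T}\), we choose \(\varphi\), \(\hat x\) and an offset \(v^0\) as follows.

| Next unit | \(\varphi\) | \(\hat x\) | \(v^0\) |
|---|---|---|---|
| \(e_ie_{j'}^{\mathsf T}\) | \(e_i\) | \(e_j+\varepsilon e_{j'}\) | 0 |
| \(e_{i+1}e_j^{\mathsf T}\) | \(e_i+\varepsilon e_{i+1}\) | \(e_j\) | \(P\lvert\varepsilon\rvert e_{i+1}\) |
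| none (\(l=k\)) | \(e_i\) | \(e_j\) | 0 |

In each case \(h\varphi+v^0\ge0\) for \(0\le h\le P\). Assign to the bundle the pattern

\[
x=\hat x/(\pi\sigma_l),\qquad p=\pi w\sigma_l^2,
\]

so that \(p\varphi x^{\mathsf T}=\xi\). For \(d\ge2\) take the factor \(\pi\) to be 1. For \(d=1\) choose positive factors that make the patterns distinct.

Let \(U^*=\sum p\,v^0x^{\mathsf T}-G_0\), where the sum is over bundles. This matrix lies in the span of the \(f_l\). Its \(l\)th coordinate is \(\sigma_l(2M-D_l)\), plus \(12PD_l\sigma_l\) if level \(l\) is entered by a column link. For each bundle put

\[
\bar\theta=\theta+\xi\cdot U^*/(w\sigma_l^2).
\]

*Roles.* For \(l\le k-2\), the ratio \(\sigma_{l+1}/\sigma_l\) is constant. The data \((\varphi,v^0,\bar\theta)\) then depend only on:

- the row of \(f_l\), for which there are \(K\) choices;
- the kind and parity of the bundle, for which there are four;
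- whether level \(l\) is entered, and whether it is left, by a column link, for which there are four.

Call this information the *role* of the bundle. Give each of the six bundles in the last two levels a role of its own. There are \(J\le16K+6\) roles. When \(d=1\), different bundles have different roles, so in all cases the role also determines \(\pi\).

*A linear program for each role.* Use nonnegative variables

\[
\zeta=(v,q,\mu)\in\mathbb R^K\times\mathbb R^{2m}\times\mathbb R^J.
\]

For role \(r\), impose

\[
q\in\Pi,\qquad\sum_{r'}\mu_{r'}=h(q),\qquad v-\sum_{r'}\mu_{r'}\varphi_{r'}=v_r^0.
\]

These equations have the form \(A\zeta=b_r\), with \(A\) independent of \(r\). Each feasible set is nonempty and bounded. Given \(a\in\mathbb R^K\), maximize

\[
\ell_r(a,\zeta)=a\cdot v-\frac{4\Psi(q)+(\bar\theta_r-4)h(q)}{\pi_r}-C\sum_{r'\ne r}\mu_{r'}. \tag{A5}
\]

To fix \(C\), choose a closed ball about zero in \(\mathbb R^{K\times d}\). Its interior is to contain \(U(0)+U^*\) and every sum \(\sum p^\alpha v^\alpha(x^\alpha)^{\mathsf T}\) with feasible \(v^\alpha\). Take \(C>2\|a\|\max_r\|\varphi_r\|\) for all inputs \(a=Vx^\alpha\) with \(V\) in this ball.

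Ignore the constraint \(v\ge0\) for the moment. Transferring mass from any other \(\mu_{r'}\) to \(\mu_r\) strictly increases (A5). Every maximizer therefore has \(v=h\varphi_r+v_r^0\), which does satisfy the ignored constraint.

Now write \(V=U+U^*\). For the pattern of a given bundle,

\[
\pi_r\,\varphi_r\cdot Vx-\bar\theta_r=\xi\cdot U/(w\sigma_l^2)-\theta.
\]

By (5) and (6), the optimal values of \(h\) are the sum of \(\Theta(\text{field})\) over the bundle. Hence, inside the ball, the inclusion

\[
\dot V\in\Bigl\{-V+\sum_\alpha p^\alpha v^\alpha(x^\alpha)^{\mathsf T}:\ \zeta^\alpha\text{ maximizes (A5) at }a=Vx^\alpha\Bigr\} \tag{A6}
\]

is exactly (A1), translated by \(U^*\). Unused entries of \(V\) stay zero.

Choose one time in each of the \(M^k\) intervals of Lemma 3. At these times every maximizer is unique and has \(|\delta_j|\ge1\). The signs of the \(\delta_j\) determine how many switches of each bundle are on, and these are the switches with the lowest thresholds. The signs therefore determine the state, so the \(M^k\) sign arrays are distinct. Let \(t^*\) exceed all these times and the alternation times of Lemma 3.

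*Removing the equality constraints.* Replace each program by

\[
\max_{\zeta\ge0}\ \ell_r(a,\zeta)-\frac\Lambda2\|A\zeta-b_r\|^2-\frac1{2\Lambda}\|\zeta\|^2. \tag{A7}
\]

Since the feasible sets are nonempty and bounded, \(A\zeta=0\) has no nonzero solution with \(\zeta\ge0\). Thus \(\|A\zeta\|\) is at least a positive multiple of \(\|\zeta\|\) on the nonnegative orthant. Comparing the maximizer \(\zeta\) of (A7) with any feasible \(\bar\zeta\) gives

\[
\frac\Lambda2\|A\zeta-b_r\|^2\le\ell_r(a,\zeta)-\ell_r(a,\bar\zeta)+\frac{\|\bar\zeta\|^2}{2\Lambda}.
\]

It follows that the maximizers are uniformly bounded for bounded \(a\) and \(\Lambda\ge1\). It also follows that, as \(\Lambda\to\infty\) and \(a\to a_0\), all their limit points are feasible and optimal for (A5) at \(a_0\).

Let \(V_\Lambda\) solve the learning equation with responses (A7), starting from \(U(0)+U^*\). For large \(\Lambda\) these solutions stay in the chosen ball and are uniformly Lipschitz. By compactness, the distance from \((V_\Lambda,\dot V_\Lambda)\) to the graph of (A6) tends uniformly to zero.

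We use the convergence theorem for differential inclusions (Aubin & Cellina, 1984, Section 1.4). If the right side is bounded and has closed graph and nonempty convex values, then a uniform limit of such approximate solutions is a solution. These hypotheses hold for (A6) on the ball. The Arzelà–Ascoli theorem and the uniqueness in Lemma 3 now give \(V_\Lambda\to U+U^*\) uniformly on \([0,t^*]\).

Fix \(\Lambda\) so large that the sign arrays at the chosen times are preserved, with \(|\delta_j|>1/2\), and that \((V_\Lambda-U^*)\cdot f_k\) alternates strictly across \([-\sigma_k,\sigma_k]\). The response now has the form

\[
\zeta=\operatorname*{argmax}_{\zeta\ge0}\left(a\cdot v+\beta_r\cdot\zeta-\tfrac12\zeta\cdot Q\zeta\right), \tag{A8}
\]

where \(Q=\Lambda A^{\mathsf T}A+\Lambda^{-1}\mathrm{Id}\) is positive definite and independent of the role.

If \(d\ge2\), change the first coordinate of each pattern from zero to a small positive number \(\chi_r\), using distinct numbers for distinct roles. The system is Lipschitz, so sufficiently small changes preserve the conclusions above. If \(d=1\), the patterns are already positive and distinct. In both cases the first coordinate is now a positive label \(\chi_r\) of the role. Denote the resulting orbit by \(\bar V(t)\).

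### A4. Proof of Theorem 1

It remains to generate the biases \(\beta_r\) within the network, to let every cell learn, and to display the signs of the \(\delta_j\) as outputs above or below \(1/2\). Everything chosen so far is fixed, and a new parameter \(\eta\) will tend to zero.

*The anchor.* Order the roles so that \(\chi_1<\dots<\chi_J\), and choose \(\chi_{J+1}>\chi_J\). Add an *anchor* pattern, with role \(J+1\):

\[
x^0=\chi_{J+1}e_1,\qquad p^0=1/(\eta\chi_{J+1}).
\]

Let \(C_1=1+\max_{[0,t^*]}\|\bar V\|\). Let every component of \(\beta_{J+1}\) equal \(-C_1\chi_{J+1}-1\).

*The tags.* For positive numbers \(\omega_1,\dots,\omega_{J+1}\), define vectors \(\tau^{(r)}\in\mathbb R^{J+1}\) by

\[
\tau_i^{(r)}=\min(1,\chi_r/\omega_i).
\]

At \(\omega=\chi\) these vectors are linearly independent, because the matrix \(\min(\chi_r,\chi_i)\) has determinant \(\chi_1\prod_{i>1}(\chi_i-\chi_{i-1})\). Choose each \(\omega_i\) slightly below \(\chi_i\), so that independence persists and no component equals \(1/2\). Define a matrix \(B\) by

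\[
B\tau^{(r)}=Q^{-1}\beta_r,\qquad r=1,\dots,J+1.
\]

*The network.* There are \(K\) storage cells, \(2m+J\) auxiliary cells, \(J+1\) tag cells and \(m\) readout cells. The total is at most \(3m+33K+13\), and there are \(4k-1\) patterns. Write the output vector as

\[
z=(\eta v,\ \eta^2q,\ \eta^2\mu,\ \tau,\ o),
\]

and put \(\zeta=(v,q,\mu)\). Define the symmetric matrix \(T\) by

\[
-z\cdot Tz=\eta^2(\zeta-B\tau)\cdot Q(\zeta-B\tau)+\eta^{-1}\sum_i\omega_i\tau_i^2+\eta^{-6}\sum_{j=1}^m\left(o_j-\tfrac12\tau_1-\eta^4\delta_j\right)^2. \tag{A9}
\]

This form is nonnegative. If it vanishes, then \(\tau\), \(\zeta\) and \(o\) vanish in turn. So \(T\) is negative definite.

*The responses.* Consider weights whose storage block is \(\eta V\), with \(\|V\|\le C_1\), and whose other rows satisfy

\[
\|W_{\rm aux}\|\le C_2\eta^2,\qquad
\|W_{\rm tag}-\eta^{-1}e_1\|\le C_2,\qquad
\|W_{\rm read}-\tfrac12\eta^{-1}e_1\|\le C_2. \tag{A10}
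\]

The constant \(C_2\) is chosen below. Present a pattern of role \(r\). We solve (3) without the bounds on \(o\), and without the upper bounds on the storage and auxiliary outputs, and then check these bounds.

The afferent input to readout \(j\) is \(a_j^{\rm read}=\chi_r/(2\eta)+O(1)>0\). Maximizing over \(o_j\) gives

\[
o_j=\tfrac12\tau_1+\eta^4\delta_j+\eta^6a_j^{\rm read}. \tag{A11}
\]

Up to a constant, this leaves the term \(a_j^{\rm read}(\tau_1/2+\eta^4\delta_j)\) in the objective. After division by \(\eta^2\), the terms that involve \(\zeta\) are

\[
Vx\cdot v+\bigl(QB\tau+O(\eta)\bigr)\cdot\zeta-\tfrac12\zeta\cdot Q\zeta. \tag{A12}
\]

Since \(\tau\) lies in the unit cube, \(\zeta\) is bounded. For small \(\eta\) the bound can be taken independent of \(C_2\).

The optimality condition for \(\tau_i\) says that it is the projection onto \([0,1]\) of \(\chi_r/\omega_i+O(\eta)\). For \(i=1\) the readouts add a positive term before the projection. Since \(\omega_1<\chi_1\), we have \(\tau_1=1\) exactly, and

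\[
\tau=\tau^{(r)}+O(\eta).
\]

By (A12), \(\zeta\) is then within \(O(\eta)\) of the response (A8). By (A11),

\[
o_j=\tfrac12+\eta^4\delta_j+O(\eta^5). \tag{A13}
\]

For the anchor, all tags equal 1 exactly. Every linear coefficient in (A12) is then negative, so \(\zeta=0\) exactly, and (A11) gives \(o_j>1/2\).

All the omitted bounds hold for small \(\eta\). We have therefore found the true response \(F_\infty\).

*The learning dynamics.* The Hebbian term \(\sum_\alpha p^\alpha z_i^\alpha x^\alpha\) is

- \(O(\eta^2)\) for an auxiliary cell,
- \(\eta^{-1}e_1+O(1)\) for a tag cell,
- \(\tfrac12\eta^{-1}e_1+O(1)\) for a readout cell.

For small \(\eta\), the constants in these three estimates are independent of \(C_2\). Choose \(C_2\) larger than all of them. Then (A10) is preserved by (2) for as long as \(\|V\|\le C_1\).

Start these rows at the centers of the balls in (A10), and take \(V(0)=\bar V(0)\). The anchor contributes nothing to the storage weights. Hence \(V\) satisfies the Lipschitz equation for \(\bar V\) with an error \(O(\eta)\). By Gronwall's inequality, \(V=\bar V+O(\eta)\) on \([0,t^*]\), and in particular \(\|V\|<C_1\) there.

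At the \(M^k\) chosen times no output equals \(1/2\). By (A13), the readouts display the \(M^k\) distinct sign arrays, so the orbit visits at least \(M^k\ge2^{mk}\) regions. The storage weight corresponding to \(f_k\) has the alternations required in (ii).

Fix a sufficiently small \(\eta\), and normalize the probabilities as in Section 2. Appendix A1 supplies the open set and \(\kappa_0\). ∎

### A5. Proof of Theorem 2

Add one input line. Replace each pattern \(x^\alpha\) by the two patterns \((x^\alpha,\pm X)\), each with probability \(p^\alpha/2\). For large \(X\), condition (7) holds.

If the new weights are zero, the two patterns in a pair produce the same output. Their contributions to the new weights cancel, and the old weights evolve as before. The infinite gain orbit of A4 is therefore an orbit of the enlarged network, with the same strict inequalities. Appendix A1 again supplies an open set in the full weight space and a gain threshold. ∎

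### A6. Proof of Theorem 3

For the lower bound, apply Theorem 1 with

\[
m=\lfloor N/6\rfloor,\qquad K=\lfloor N/92\rfloor,\qquad
k=\min\bigl(\lfloor n/4\rfloor,\ K\max(1,d-1)\bigr).
\]

Then \(k\ge2\), \(4k-1\le n\) and \(3m+33K+13\le N\). Moreover, \(mk\) is at least an absolute constant times \(N\min(n,Nd)\).

For the upper bound, the count \(2^{Nn}\) suffices when \(n\le Nd\). For larger \(n\) we use the standard bounds for hyperplane arrangements (Edelsbrunner, 1987, Chapter 1). If \(s\ge u\), then \(s\) affine functions of \(u\) variables have at most \((2es/u)^u\) sign vectors in \(\{-,0,+\}^s\). At most \((es/u)^u\) of these have no zero entry.

For each of the \(3^N\) faces of \([0,1]^N\), the maximizer of the objective in (3) over the affine hull of that face is an affine function of \(a\). The response \(F_\infty(a)\) is one of these candidates. Whether a candidate is feasible and optimal is decided by at most \(2N\) affine inequalities. Another \(N\) signs compare its coordinates with \(1/2\).

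The region containing \(W\) is thus determined by the signs of at most \(3N3^Nn\) affine functions of at most \(Nd\) variables. For \(Nd<n\le d2^N\), the number of nonempty regions is at most

\[
\left(6e\,3^Nn/d\right)^{Nd}\le\left(6e\,6^N\right)^{Nd}=2^{O(N^2d)}.\qquad∎
\]

### A7. Proof of Theorem 4

At equilibrium,

\[
y_i^\alpha+\Delta_{ii}\,g(\kappa y_i^\alpha)=(Wx^\alpha+T'z^\alpha)_i.
\]

The left side is strictly increasing in \(y_i^\alpha\) and equals \(\Delta_{ii}/2\) at zero. Hence \(y_i^\alpha\) has the sign of

\[
(Wx^\alpha+T'z^\alpha)_i-\Delta_{ii}/2.
\]

Treat each vector \(T'z^\alpha\) as a free variable in the range of \(T'\). Every nonempty region then gives a sign vector, with no zero entry, of \(Nn\) fixed affine functions of \(u=Nd+\nu n\) variables. If \(u\le Nn\), there are at most \((eNn/u)^u\le(eN)^u\) such vectors. Otherwise there are at most \(2^{Nn}\le(eN)^u\). ∎
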